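# Asymptotic Optimality of Delay-Aware Uplink Fronthaul Allocation: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Lau and Peng (arXiv:1502.07966) proposed a pricing iteration for uplink fronthaul allocation in cloud radio access networks. Their main theorem says that, for weak cross links, it converges from any initial point to the optimal solution of an average cost Markov decision process. We show that this statement is false as written, and we give a short proof of a corrected one. We keep their priorities and prices, but confine the capacities to an interval that grows to $(0,\infty)$ as the cross link gains vanish. Arrival rates are assumed to lie strictly below the interference-free capacities. For weak cross links the iteration is then a contraction, apart from rare channels and very long queues. Its cost gap tends to zero when both the cross link gains and the slot duration do. Neither correction can simply be omitted. The proof uses no Bellman equation, perturbation series or game theory. We also give a second update, which needs no interval and finds the exact per-stage optimum whenever the channel satisfies an explicit inequality.

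**Index Terms:** cloud radio access networks, fronthaul allocation, asymptotic optimality, contraction, Lyapunov drift

## I. Introduction

In the uplink of a cloud radio access network (C-RAN), radio units quantize what they receive and forward it over fronthaul links to a central decoder. Extra fronthaul capacity lowers the quantization noise and drains the users' queues faster, but it has a price.

This trade-off has been studied from several sides. In [2], quantization levels are optimized for throughput. In [1], Wang, Lau and Peng add queues, formulate a Markov decision process (MDP), and combine closed-form priorities with the pricing method of [3]. Their final result, [1, Theorem 4], asserts convergence to the optimal solution of the MDP from any feasible initial point, provided that the largest cross link gain $\delta$ is small. Their argument passes through a Bellman equation, a partial differential equation (PDE), a perturbation expansion and a supermodular game. In [4], the PDE approach is extended to power control. We know of no other proof of the theorem.

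Two obstacles prevent a proof of the statement as written.

- **Obstacle due to zero capacities.** Under zero-forcing detection, one link of zero capacity silences every user, however small $\delta$ is. The iteration of [1] never recovers from this. It is started at zero, and even from a positive start it switches a link off for a set of channels of non-vanishing probability.
- **Obstacle due to the slot duration.** The priorities come from a fluid model. For a fixed slot duration $\tau$, the cost gap need not vanish with $\delta$. The condition $\tau\to0$ appears in [1, Theorem 2] but is missing from [1, Theorem 4].

In this paper, we therefore do not prove the literal statement. We refute it (Theorem 2) and prove a corrected one (Theorem 1), in which the capacities are kept in $[h,1/h]$, with $h=(\ln(1/\delta))^{-1/2}$, and optimality means that the cost gap vanishes as $(\delta,\tau)\to(0,0)$. The proof rests on two observations. First, without cross links the update is a constant map, so with weak cross links it is a contraction on typical states. Second, the equation defining the priorities says that the delay cost equals a difference of dual values, and this is exactly the negative drift that we need. No result of [1] is used.

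The tools are standard. Contraction under weak interference is familiar from iterative water-filling [5]. The drift argument follows Neely [6] and especially Huang and Neely [7], who bound drift by a dual function and offset queues by an optimal multiplier. Scheduling by the gradient of a fluid value function is studied by Meyn [8]. Our second update (Theorem 3) linearizes in the noise powers, as in [2], [9], and its analysis uses a monotone sandwich in the manner of Yates [10].

Section II gives the model and Section III the control problem. Section IV contains the corrected theorem, whose complete proof is in Appendices A–D. Section V treats the original iteration and the second update, and Section VI concludes.

## II. System Model

The model is that of [1], with information measured in nats. For vectors, $|\cdot|$ is the $\ell_1$ norm and inequalities are componentwise.

### A. Access and Fronthaul Links

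There are $K\ge2$ cells, each with one user of power $P$ and one radio unit with noise power $N_0$.

**Assumption 1 (Channel Model).** The channel matrix has entries $H_{kj}=\sqrt{L_{kj}}\,\widetilde H_{kj}$, where the path gains $L_{kj}$ are positive constants. The $\widetilde H_{kj}$ are $\mathcal{CN}(0,1)$ and independent over indices and slots.

Put $\delta=\max_{k\ne j}L_{kj}$ and $X_k=P|H_{kk}|^2/N_0$. Almost surely $\mathbf S=\mathbf H^{-1}$ exists and has no zero entry, and we consider only such $\mathbf H$. Let

$$a_k=N_0\sum_j|S_{kj}|^2,\qquad b_{kj}=|S_{kj}|^2\Big(N_0+P\sum_l|H_{jl}|^2\Big),\qquad n(x)=\frac1{e^x-1}.\tag{1}$$

With fronthaul capacities $\mathbf C\ge\mathbf 0$, zero-forcing detection gives user $k$ the rate

$$R_k(\mathbf C)=\ln\Big(1+\frac P{Z_k}\Big),\qquad Z_k=a_k+\sum_jb_{kj}\,n(C_j).\tag{2}$$

The rates are continuous and nondecreasing in $\mathbf C$. They all vanish if some $C_j=0$.

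The Cauchy–Schwarz inequality applied to $\sum_jS_{kj}H_{jk}=1$ gives $N_0/a_k\le\sum_j|H_{jk}|^2$. Hence, for $\delta\le1$,

$$R_k\le G:=1+\sum_iX_i+\frac P{N_0}\sum_{i\ne j}|\widetilde H_{ij}|^2.\tag{3}$$

The variable $G$ has finite moments of all orders and does not depend on the cross link gains.

### B. Queue Dynamics

Starting from a deterministic backlog, the queues evolve as

$$Q_k(t+1)=\big(Q_k(t)-\tau R_k(t)\big)^++\tau A_k(t).\tag{4}$$

**Assumption 2 (Source Model).** The $A_k(t)\ge0$ are i.i.d. over slots, and independent over users and of the channel. They have finite third moments, and their means satisfy $0<\lambda_k<\mathbb E\ln(1+X_k)$.

The last inequality is the condition under which the priorities of [1] are defined.

Below, $\kappa$ denotes positive constants that may change from line to line. They do not depend on the state, on $\tau$ or on the cross link gains. "For small $\delta$" refers to a threshold that is independent of $\tau$, and of the state unless a state has been fixed.

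## III. Control Framework

### A. Problem Formulation

A stationary policy $\Omega$ is a measurable map from $(\mathbf H,\mathbf Q)$ to $\mathbf C\ge\mathbf 0$. It is *admissible* if the controlled chain has a single recurrent class and $\mathbb E\sum_kQ_k^2(t)$ has a finite limit.

**Problem 1 (Delay-Aware Fronthaul Allocation).** Given $\beta_k,\gamma_k>0$, minimize

$$L(\Omega)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\Big[\sum_k\frac{\beta_k}{\lambda_k}Q_k(t)+\boldsymbol\gamma\cdot\mathbf C(t)\Big]\tag{5}$$

over admissible policies. We write $\theta^*$ for the infimum.

### B. Base System and Priorities

If the off-diagonal entries of $\mathbf H$ are deleted, the coefficients (1) become $a_k^0=P/X_k$, $b_{kk}^0=P+a_k^0$ and $b_{kj}^0=0$ for $j\ne k$. The rate becomes $R_k^0(C_k)$, where

$$R_k^0(x)=\ln\frac{1+X_k}{1+X_ke^{-x}}\le G.\tag{6}$$

This function is increasing and strictly concave. For $\mathbf v\ge\mathbf 0$ define

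$$f(\mathbf v)=\sum_k\max_{x\ge0}\big(v_kR_k^0(x)-\gamma_kx\big),\qquad g(\mathbf v)=\mathbb Ef(\mathbf v)=\sum_kg_k(v_k).\tag{7}$$

For $v_k>\gamma_k$, the maximizer is $x=[\ln(X_k(v_k/\gamma_k-1))]^+$. The derivative of the maximum in $v_k$ is the rate at that point, so

$$g_k'(v)=\mathbb E\big[\ln\big((1+X_k)(1-\gamma_k/v)\big)\big]^+,\qquad v>\gamma_k.\tag{8}$$

This increases continuously and strictly from $0$ to $\mathbb E\ln(1+X_k)$. Hence there is a unique $d_k>\gamma_k$ with $g_k'(d_k)=\lambda_k$. Put $c^\infty=\mathbf d\cdot\boldsymbol\lambda-g(\mathbf d)$.

The per-flow priority $\nu_k=\nu_k(Q_k)\ge d_k$ is defined by

$$\frac{\beta_k}{\lambda_k}Q_k=g_k(\nu_k)-g_k(d_k)-\lambda_k(\nu_k-d_k).\tag{9}$$

This is the first line of [1, (17)] with the exponential integrals left unevaluated, and $\nu_k$ is the function called $J_k'$ there.

For $\nu_k\ge d_k$, the right side of (9) is convex and strictly increasing, starts at zero, and has bounded slope. So $\varphi_k=\nu_k-d_k$ is a continuous, increasing, concave function of $Q_k$ with $\varphi_k(0)=0$. It satisfies

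$$q/\kappa\le\varphi_k(q)\le\kappa(1+q),\qquad|\varphi_k(q)-\varphi_k(q')|\le\varphi_k(|q-q'|).\tag{10}$$

The weights in [1, (21)] have the form

$$w_k=\nu_k(Q_k)+\varepsilon_kQ_k,\qquad|\varepsilon_k|\le\kappa\delta.\tag{11}$$

We allow any such constants $\varepsilon_k$. By (10), $d_k\le w_k\le\kappa(1+Q_k)$ for small $\delta$.

## IV. Low-Complexity Fronthaul Allocation

### A. Fronthaul Allocation Algorithm

Write

$$F_{\mathbf v}(\mathbf C)=\mathbf v\cdot\mathbf R(\mathbf C)-\boldsymbol\gamma\cdot\mathbf C.\tag{12}$$

The *per-stage problem* is to maximize $F_{\mathbf w}$. In [1], link $k$ replaces its effect on the other users by a price, which gives the local objective

$$\ell_k(x;\mathbf C)=w_kR_k(x,\mathbf C_{-k})+\big(\pi_k(\mathbf C)-\gamma_k\big)x,\qquad\pi_k=\sum_{i\ne k}w_i\,\partial_kR_i\ge0.\tag{13}$$

The *original algorithm* starts at $\mathbf 0$ and lets all links maximize (13) over $x\ge0$ simultaneously. We define it by these local problems because their closed-form solution [1, (25)] is undefined at zero capacities.

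Our only change is the range of $x$. For $\delta<1/e$, let

$$h=(\ln(1/\delta))^{-1/2},\qquad I=[h,1/h].\tag{14}$$

Then $h\to0$ as $\delta\to0$, while $e^{1/h}$ and all powers of $1/h$ are $\delta^{-o(1)}$.

**Algorithm 1 (Safeguarded Fronthaul Allocation).**

1. Take any $\mathbf C^{(0)}\ge\mathbf 0$ and project it onto $I^K$.
2. For $m=0,1,\dots$, let $C_k^{(m+1)}$ be the smallest maximizer of $\ell_k(\cdot\,;\mathbf C^{(m)})$ on $I$, for every $k$.
3. Output any iterate with $m\ge1$, or the limit if it exists.

The equation $\partial_x\ell_k=0$ is quadratic in $e^x$, so Step 2 is still in closed form. The initial point and the stopping rule may be any measurable functions of the state.

### B. Per-Stage Estimates

Call the fading *typical* if it lies in

$$\mathcal T=\big\{|\widetilde H_{kk}|\ge h\text{ and }|\widetilde H_{kj}|\le1/h\text{ for all }k,j\big\}.\tag{15}$$

Each $|\widetilde H_{kj}|^2$ is exponential with mean one. A union bound and the Cauchy–Schwarz inequality give

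$$\Pr[\mathcal T^c]\le\kappa h^2,\qquad\mathbb E[G\mathbf 1_{\mathcal T^c}]\le\kappa h.\tag{16}$$

**Lemma 1 (Weak Coupling).** For small $\delta$ and typical fading, $|a_k-a_k^0|$ and $|b_{kj}-b_{kj}^0|$ are at most $\delta^{1/3}$. The same bound holds on $[h,\infty)^K$ for $R_k(\mathbf C)-R_k^0(C_k)$ and its partial derivatives of order at most two. Moreover, $(R_k^0)''\le-2\delta^{1/12}$ on $I$.

*Proof:* See Appendix A.

**Lemma 2 (Nearly Greedy Allocation).** For small $\delta$, the following hold.

1. On $\mathcal T$, $F_{\mathbf v}(\mathbf C)\le f(\mathbf v)+\kappa h(1+|\mathbf v|)$ for all $\mathbf v,\mathbf C\ge\mathbf 0$.
2. The output of Algorithm 1 always satisfies $F_{\mathbf w}(\mathbf C)\ge-|\boldsymbol\gamma|/h$. On $\mathcal T$ it satisfies $F_{\mathbf w}(\mathbf C)\ge f(\mathbf w)-\kappa h(1+|\mathbf w|)$.
3. There is a fading event $\mathcal E$ of positive probability, independent of $\delta$, on which the output satisfies $C_k\ge1$ and $R_k\ge\lambda_k+1$ for all $k$ and $\mathbf Q$.

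*Proof:* See Appendix B.

### C. Asymptotic Optimality

**Lemma 3 (From One Slot to the Average Cost).** Let $\Omega$ be a stationary policy with properties 2 and 3 of Lemma 2. For small $\delta$ it is admissible for every $\tau>0$. As $(\delta,\tau)\to(0,0)$, both $L(\Omega)$ and $\theta^*$ tend to $c^\infty$.

*Proof:* See Appendix C.

**Theorem 1 (Asymptotic Optimality).** Under Assumptions 1 and 2, the following hold for small $\delta$.

1. Suppose the fading is typical and $|\mathbf Q|\le\delta^{-1/6}$. From every initial point, Algorithm 1 converges geometrically to the unique maximizer of $F_{\mathbf w}$ on $I^K$. Its value is within $\kappa h(1+|\mathbf w|)$ of the maximum over all $\mathbf C\ge\mathbf 0$.
2. Every policy $\Omega$ given by Algorithm 1 is admissible. Uniformly over initial points and stopping rules,

$$L(\Omega)-\theta^*\to0\qquad\text{as }(\delta,\tau)\to(0,0).\tag{17}$$

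*Proof:* See Appendix D.

**Remark 1 (Interpretation of Theorem 1).** Any fixed backlog and fixed fading with nonzero diagonal are covered by part 1 once $\delta$ is small enough. Part 2 has no restriction on the states visited, and the policies competing in $\theta^*$ are not confined to $I$. The two limits in (17) may be taken at any relative speed. The delay term vanishes in this limit, so (17) does not rank different priority functions.

**Remark 2 (The Perturbation Expansion).** We neither use nor claim the expansion in [1, Theorem 3]. Its derivation treats $\mathbb E|\widetilde H_{jj}|^{-2}$ as finite, which it is not. The first-order coefficients enter our argument only through (11).

## V. Scope of the Corrections

This section is not needed for Theorem 1.

### A. Concavity of the Rates

**Lemma 4 (Concavity).** Suppose that

$$\sum_jb_{kj}\le P+2a_k\qquad\text{for all }k.\tag{18}$$

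Then every $R_k$ is strictly concave on $(0,\infty)^K$. For small $\delta$, condition (18) holds on $\mathcal T$.

*Proof:* See Appendix E.

### B. Behavior of the Original Algorithm

In a given state, call link $k$ *active* if $(\nu_k-\gamma_k)X_k>\gamma_k$, and *idle* if the reverse strict inequality holds. For each $\mathbf Q$, every pattern of active and idle links has a positive probability that does not depend on $\delta$.

**Theorem 2 (Failure of the Uncorrected Statement).** Under Assumptions 1 and 2, the following hold.

1. From its prescribed initial point $\mathbf 0$, the original algorithm stays at $\mathbf 0$. The resulting cost is infinite.
2. Fix $\mathbf Q$, a fading with nonzero diagonal, and an initial point with positive entries, and let $\delta$ be small. If all links are active, the original algorithm converges to the maximizer of $F_{\mathbf w}$ over $\mathbf C\ge\mathbf 0$. If one link is active and another is idle, all rates are zero at every iterate $m\ge1$, although $\max F_{\mathbf w}$ stays bounded away from zero.
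3. If $\Pr[\mathbf A=\mathbf 0]>0$ and $\tau$ is fixed, the policies of Lemma 3 satisfy $\liminf_{\delta\to0}(L(\Omega)-\theta^*)>0$.

*Proof:* See Appendix F.

Since $\theta^*$ is finite for small $\delta$, part 1 contradicts [1, Theorem 4]. Part 2 shows that a positive initial point does not restore convergence to the per-stage optimum. Part 3 covers Poisson arrivals, and by Theorem 3 below it applies even when the per-stage problem is solved exactly on $\mathcal T$.

**Remark 3 (The Game in [1]).** Appendix G of [1] checks increasing differences only for the capacity players. The payoff of the player who sets the price of link $k$ for user $i$ has mixed derivative $2w_i\partial_k^2R_i$ in that price and $C_k$. Under (18) this is negative, so the game is not supermodular.

### C. Exact Allocation Without the Safeguard

The interval can be dropped if the update is changed. Linearizing all rates in $n(C_k)$, rather than the other users' rates in $C_k$, leads to

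$$\Psi_k(\mathbf C)=2\operatorname{arsinh}\sqrt{\frac{p_k(\mathbf C)}{4\gamma_k}},\qquad p_k=\sum_i\frac{w_iPb_{ik}}{Z_i(Z_i+P)}.\tag{19}$$

**Algorithm 2 (Monotone Fronthaul Allocation).** Take any $\mathbf C^{(0)}\ge\mathbf 0$, replace its zero entries by $1$, and iterate $\mathbf C^{(m+1)}=\Psi(\mathbf C^{(m)})$.

**Theorem 3 (Exact Per-Stage Optimality).** If (18) holds, then for all positive weights and every initial point, Algorithm 2 converges to the unique maximizer of $F_{\mathbf w}$ over $\mathbf C\ge\mathbf 0$. Under Assumptions 1 and 2 and with the weights (11), the policy that uses this limit when (18) holds, and $\mathbf 0$ otherwise, is admissible for small $\delta$ and satisfies (17).

*Proof:* See Appendix G.

## VI. Conclusions

The asymptotic optimality theorem of [1] fails as written. It holds in the form of Theorem 1, with the capacities kept in a slowly growing interval and the slot duration tending to zero with the cross link gains. In that form it follows from one perturbation bound, one contraction and a drift argument. With the update (19) the interval is unnecessary, and under (18) the per-stage optimum is reached for every backlog.

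## Appendix A: Proof of Lemma 1

Write "poly" for a bound $\kappa h^{-N}$ with a fixed $N$. Let $\mathbf H^0$ be the diagonal part of $\mathbf H$. On $\mathcal T$ we have $\|\mathbf H-\mathbf H^0\|\le K\sqrt\delta/h$, and both $\mathbf H^0$ and its inverse have norm at most $\kappa/h$. The Neumann series gives $\|\mathbf S-(\mathbf H^0)^{-1}\|\le\kappa\sqrt\delta/h^3$. Hence the coefficients (1) differ from their base values by at most $\sqrt\delta\cdot\text{poly}$.

Since $h^2/\kappa\le X_k\le\kappa/h^2$, the quantities $b_{kj}$ and $1/Z_k\le1/a_k$ are bounded by poly along the segment joining the two sets of coefficients. Also $n\le1/h$ on $[h,\infty)$, and $n'=-n(n+1)$.

Every derivative of $R_k=\ln(Z_k+P)-\ln Z_k$ of order one to three in the variables $(\mathbf C,a_k,b_{k1},\dots,b_{kK})$ is a polynomial in $n(C_j)$, $b_{kj}$, $1/Z_k$ and $1/(Z_k+P)$. It is therefore bounded by poly. The mean value theorem along the segment bounds the stated differences by $\sqrt\delta\cdot\text{poly}\le\delta^{1/3}$.

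Finally, for $x\in I$,

$$-(R_k^0)''(x)=\frac{X_ke^{-x}}{(1+X_ke^{-x})^2}\ge\frac{X_ke^{-1/h}}{(1+X_k)^2}\ge\frac{h^2e^{-1/h}}{\kappa}\ge2\delta^{1/12}.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

*Part 1.* Raising each $C_k$ to $\max(C_k,h)$ lowers $F_{\mathbf v}$ by at most $h|\boldsymbol\gamma|$. At the raised point, Lemma 1 gives $F_{\mathbf v}\le f(\mathbf v)+|\mathbf v|\delta^{1/3}$.

*Part 2.* The first bound holds because $C_k\le1/h$. On $\mathcal T$, Lemma 1 shows that for $\mathbf C\in I^K$ and $x\in I$, the objective $\ell_k(x;\mathbf C)$ is within $|\mathbf w|\delta^{1/3}/h$ of $w_kR_k^0(x)-\gamma_kx$. Projecting the maximizer of the latter onto $I$ loses at most

$$\gamma_kh+w_k\ln(1+X_ke^{-1/h})\le\kappa h(1+w_k).$$

So each updated coordinate attains the $k$-th maximum in $f(\mathbf w)$ up to $\kappa h(1+|\mathbf w|)$. Sum over $k$ and use Lemma 1 to replace $R_k^0$ by $R_k$. The bound passes to a limit of iterates.

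*Part 3.* Let $c=2+\max_k\lambda_k$. As $X_k$ increases to infinity, $(R_k^0)'(c)$ increases to $1$ and $R_k^0(c)$ increases to $c$. Since $d_k>\gamma_k$, we can fix $\xi$ so that, at $X_k=\xi$,

$$d_k(R_k^0)'(c)>\gamma_k\quad\text{and}\quad R_k^0(c)>\lambda_k+1\qquad\text{for all }k.$$

Let $\mathcal E$ be the event that $\xi\le X_k\le2\xi$ for all $k$ and $|\widetilde H_{kj}|\le1$ for all $k\ne j$. For small $\delta$ we have $\mathcal E\subset\mathcal T$ and $c\in I$. On $\mathcal E$, for $x\in[h,c]$ and $\mathbf C\in I^K$,

$$\partial_x\ell_k(x;\mathbf C)\ge d_k\big((R_k^0)'(c)-\delta^{1/3}\big)-\gamma_k>0.\tag{20}$$

Thus every output is at least $c\mathbf 1$, and its rates are at least $R_k^0(c)-\delta^{1/3}\ge\lambda_k+1$. $\blacksquare$

## Appendix C: Proof of Lemma 3

Write $\langle Y\rangle=\frac1T\sum_{t<T}\mathbb EY(t)$.

*1. Averaging over the channel.* Off $\mathcal T$, both $F_{\mathbf v}$ and $f(\mathbf v)$ are at most $|\mathbf v|G$, and $f\ge0$. So part 1 of Lemma 2 and (16) give, for every policy and every $\mathbf v\ge\mathbf 0$,

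$$\mathbb E[F_{\mathbf v}\mid\mathbf Q]\le g(\mathbf v)+\kappa h(1+|\mathbf v|).\tag{21}$$

Replacing $\mathbf w$ by $\boldsymbol\nu$ changes $F_{\mathbf w}$ and $f(\mathbf w)$ by at most $\kappa\delta|\mathbf Q|G$. So property 2 and (16) give, for $\Omega$,

$$\mathbb E[F_{\boldsymbol\nu}\mid\mathbf Q]\ge g(\boldsymbol\nu)-\kappa h(1+|\mathbf Q|).\tag{22}$$

*2. Lower bound.* Under any policy of finite cost, $\mathbb E|\mathbf Q(T)|/T\to0$ along a subsequence. By (4), $\langle R_k\rangle\ge\lambda_k-\mathbb EQ_k(T)/(\tau T)$. By (21), $\langle\boldsymbol\gamma\cdot\mathbf C\rangle\ge\mathbf d\cdot\langle\mathbf R\rangle-g(\mathbf d)-\kappa h$. Hence

$$\theta^*\ge c^\infty-\kappa h.\tag{23}$$

*3. The queues are short.* Subtract (21) at $\mathbf v=\mathbf d$ from (22), and apply (9). This yields

$$\sum_k\varphi_k(Q_k)\,\mathbb E[R_k-\lambda_k\mid\mathbf Q]\ge\sum_k\frac{\beta_k}{\lambda_k}Q_k-\kappa h(1+|\mathbf Q|).\tag{24}$$

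Let $W(\mathbf Q)=\sum_k\int_0^{Q_k}\varphi_k(q)\,dq$ and $M_k=A_k+G$. In one slot $Q_k$ changes by

$$\Delta_k=\tau(A_k-R_k)+U_k,\qquad U_k=(\tau R_k-Q_k)^+.$$

Both $|\Delta_k|$ and $U_k$ are at most $\tau M_k$, and $U_k>0$ forces $Q_k<\tau M_k$. By (10), the change in $W$ satisfies

$$\Delta W\le\sum_k\big[\varphi_k(Q_k)\Delta_k+|\Delta_k|\varphi_k(|\Delta_k|)\big]\le\tau\sum_k\big[\varphi_k(Q_k)(A_k-R_k)+2M_k\varphi_k(\tau M_k)\big].$$

Put $\omega(\tau)=2\sum_k\mathbb E[M_k\varphi_k(\tau M_k)]$. This is finite and tends to zero with $\tau$, by dominated convergence. With $\beta_0=\frac12\min_k\beta_k/\lambda_k$ and small $\delta$, (24) gives

$$\mathbb E[\Delta W\mid\mathbf Q]\le\tau\big(-\beta_0|\mathbf Q|+\kappa h+\omega(\tau)\big).\tag{25}$$

Summing over slots and using $W\ge0$, we get

$$\limsup_{T\to\infty}\langle|\mathbf Q|\rangle\le(\kappa h+\omega(\tau))/\beta_0.\tag{26}$$

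*4. The fronthaul cost.* Let $o(1)$ denote terms that vanish when first $T\to\infty$ and then $(\delta,\tau)\to(0,0)$. By (26) and Jensen's inequality, $\langle|\mathbf Q|\rangle$ and $\langle\varphi_k(Q_k)\rangle$ are $o(1)$.

We have $F_{\mathbf d}\ge F_{\boldsymbol\nu}-G\sum_k\varphi_k(Q_k)$ and $g(\boldsymbol\nu)\ge g(\mathbf d)$, and $G$ is independent of the current backlog. So (22) gives $\langle F_{\mathbf d}\rangle\ge g(\mathbf d)-o(1)$.

For fixed $s>0$, we have the identity $s\,\boldsymbol\gamma\cdot\mathbf C=F_{(1+s)\mathbf d}-(1+s)F_{\mathbf d}$. With (21), it gives

$$\langle\boldsymbol\gamma\cdot\mathbf C\rangle\le\frac{g((1+s)\mathbf d)-g(\mathbf d)}s-g(\mathbf d)+o(1).$$

As $s\to0$, the fraction tends to $\mathbf d\cdot\nabla g(\mathbf d)=\mathbf d\cdot\boldsymbol\lambda$. Together with (26), this shows $\limsup L(\Omega)\le c^\infty$. By (23), the lemma follows once $\Omega$ is known to be admissible.

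*5. Admissibility.* We use the following result [11, Theorems 11.3.4 and 14.0.1].

> Let a Markov chain be $\psi$-irreducible and aperiodic. Let $V\ge0$ and $u\ge1$ be finite functions. Suppose that the one-step drift of $V$ is at most $-u+b\mathbf 1_D$, for a constant $b$ and a small set $D$. Then the chain is positive Harris recurrent, and $u$ is integrable under its invariant law. From every initial state, the expectation of any function dominated by $u$ converges to its invariant mean.

The event $\mathcal E\cap\{\mathbf A\le\boldsymbol\lambda\}$ has a probability $\rho>0$ that does not depend on $\delta$. In a slot where it occurs, the new backlog is at most $\max(Q_k-\tau,\tau\lambda_k)$. After $m\ge|\mathbf Q|/\tau$ such slots, one more slot in $\mathcal E$ clears all queues before the arrivals. Hence

$$\Pr[\mathbf Q(m+1)\in\cdot\mid\mathbf Q(0)=\mathbf Q]\ge\rho^{m+1}\Pr[\tau\mathbf A\in\cdot\,]\qquad\text{for all }m\ge|\mathbf Q|/\tau.\tag{27}$$

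So the chain $\mathbf Q(t)$ is $\psi$-irreducible and aperiodic, and bounded sets are small.

For $x,y\ge0$ we have $y^{3/2}-x^{3/2}\le\frac32x^{1/2}(y-x)+|y-x|^{3/2}$. By (10), $W\ge|\mathbf Q|^2/\kappa$ and $|\Delta W|\le\kappa_\tau(1+|\mathbf Q|)\sum_kM_k^2$, where $\kappa_\tau$ may depend on $\tau$. Thus (25) bounds the drift of $W^{3/2}$ by $-|\mathbf Q|^2/\kappa_\tau+\kappa_\tau(1+|\mathbf Q|)^{3/2}$ for large $|\mathbf Q|$, and the drift is bounded above on bounded sets.

The quoted result therefore applies with $u=1+|\mathbf Q|^2$ and $V$ a multiple of $W^{3/2}$. The conclusions carry over to $(\mathbf H(t),\mathbf Q(t))$, because $\mathbf H(t)$ is drawn independently of the past. $\blacksquare$

## Appendix D: Proof of Theorem 1

Part 2 follows from Lemmas 2 and 3, whose constants do not depend on the initial point or the stopping rule.

For part 1, we have $d_k\le w_k\le\kappa\delta^{-1/6}$. Lemma 1 gives, for $x\in I$ and $\mathbf C\in I^K$,

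$$\partial_x^2\ell_k\le-d_k\delta^{1/12},\qquad\sum_j|\partial_{C_j}\partial_x\ell_k|\le\kappa\delta^{1/6}.$$

Let $x$ and $x'$ be the updates of link $k$ from $\mathbf C$ and $\mathbf C'$. Adding their first-order conditions on $I$ gives $\big(\partial_x\ell_k(x;\mathbf C)-\partial_x\ell_k(x';\mathbf C')\big)(x-x')\ge0$. Therefore

$$d_k\delta^{1/12}|x-x'|\le\kappa\delta^{1/6}\|\mathbf C-\mathbf C'\|_\infty.$$

For small $\delta$ the update is thus a contraction of $I^K$ with factor at most $1/2$. All iterates converge to its unique fixed point.

Now $\partial_x\ell_k(C_k;\mathbf C)=\partial_kF_{\mathbf w}(\mathbf C)$. So any maximizer of $F_{\mathbf w}$ on $I^K$ satisfies the first-order condition of each concave local problem, and is that fixed point. The bound on its value follows from parts 1 and 2 of Lemma 2. $\blacksquare$

## Appendix E: Proof of Lemma 4

Fix $k$ and drop it from the notation. Put $n_j=n(C_j)$, $z=\sum_jb_jn_j$ and $B=\sum_jb_j$, so that $Z=z+a$. Along a direction $\mathbf y\ne\mathbf 0$,

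$$Z'=-\sum_jb_jn_j(n_j+1)y_j,\qquad Z''=\sum_jb_jn_j(n_j+1)^2y_j^2+\sum_jb_jn_j^2(n_j+1)y_j^2>0.$$

By the Cauchy–Schwarz inequality, the two sums in $Z''$ are at least $Z'^2/z$ and $Z'^2/(z+B)$. By (18) and the strict convexity of $t\mapsto1/t$,

$$\frac1z+\frac1{z+B}\ge\frac1z+\frac1{z+2a+P}>\frac1Z+\frac1{Z+P}.$$

Consequently

$$R''=-\frac P{Z(Z+P)}\Big[Z''-Z'^2\Big(\frac1Z+\frac1{Z+P}\Big)\Big]<0.$$

In the base system, (18) holds with slack $a_k^0$, which is at least $h^2/\kappa$ on $\mathcal T$. By Lemma 1, the cross links reduce the slack by at most $(K+2)\delta^{1/3}$. $\blacksquare$

## Appendix F: Proof of Theorem 2

If $C_j=0$, all rates vanish whatever the other coordinates are. For $k\ne j$ we then have $\ell_k(x;\mathbf C)=-\gamma_kx$, so the next value of $C_k$ is $0$. Since $K\ge2$, an iterate with a zero entry is always followed by another such iterate, whatever value in $[0,\infty]$ link $j$ takes.

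*Part 1.* By this observation $\mathbf 0$ is a fixed point. No data is served, so $\mathbb EQ_k(t)$ grows linearly.

*Part 2.* For small $\delta$ the state is covered by part 1 of Theorem 1, the initial point lies in $I^K$, and (18) holds. In particular, each $\ell_k$ is concave on $[0,\infty)$. By Lemma 1, for fixed $x>0$,

$$\partial_x\ell_k(x;\mathbf C)\to\nu_k(R_k^0)'(x)-\gamma_k\qquad\text{as }\delta\to0,$$

uniformly in $\mathbf C\in I^K$.

If link $k$ is active, this limit decreases strictly through zero at some $x_k>0$. For small $\delta$, the unrestricted update then lies in $[x_k/2,2x_k]$, which is interior to $I$. If all links are active, the original algorithm therefore coincides with Algorithm 1. Its limit is a stationary point of $F_{\mathbf w}$, and by Lemma 4 it is the global maximizer.

If link $k$ is idle, the slope of $\ell_k(\cdot\,;\mathbf C^{(0)})$ at $0$ is

$$\frac{w_kP}{b_{kk}}+\pi_k-\gamma_k\ \to\ \frac{\nu_kX_k}{1+X_k}-\gamma_k<0.$$

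So $C_k^{(1)}=0$, and all rates vanish from then on. On the other hand, $\max F_{\mathbf w}\to f(\boldsymbol\nu)$ by Lemma 2, and $f(\boldsymbol\nu)>0$ if some link is active.

*Part 3.* Let $\mu$ be the invariant law of the backlog. By (26) and Markov's inequality, $\mu\{|\mathbf Q|\le q\}\ge1/2$ for some $q$ independent of $\delta$. With $m=\lceil q/\tau\rceil$, (27) gives $\mu\{\mathbf 0\}\ge\frac12\rho^{m+1}\Pr[\mathbf A=\mathbf 0]$.

At $\mathbf Q=\mathbf 0$, the policy spends at least $|\boldsymbol\gamma|\Pr[\mathcal E]$ on average, by property 3. Using $\mathbf C=\mathbf 0$ there leaves the queue process unchanged, so the modified policy is admissible. It saves at least $|\boldsymbol\gamma|\Pr[\mathcal E]\,\mu\{\mathbf 0\}$, which is bounded below independently of $\delta$. $\blacksquare$

## Appendix G: Proof of Theorem 3

Write $F=F_{\mathbf w}$. The map $\Psi$ is finite, continuous and nondecreasing on $[0,\infty]^K$, and it equals $\mathbf 0$ if some $C_j=0$. On $(0,\infty)^K$,

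$$\partial_kF=\frac{p_k}{4\sinh^2(C_k/2)}-\gamma_k,$$

so $\Psi_k(\mathbf C)-C_k$ has the sign of $\partial_kF$. The fixed points of $\Psi$ are therefore $\mathbf 0$ and the stationary points of $F$.

The function $F$ is continuous, tends to $-\infty$ at infinity, and equals $-\boldsymbol\gamma\cdot\mathbf C$ on the boundary of the orthant. By Lemma 4 it is strictly concave in the interior. If it has no stationary point, its unique maximizer is $\mathbf C^*=\mathbf 0$. Otherwise it has exactly one stationary point $\mathbf C^*$. Then $F(\mathbf C^*)>F(\mathbf C^*/2)\ge F(\mathbf C^*)/2$, so $F(\mathbf C^*)>0$ and $\mathbf C^*$ is the unique maximizer.

In both cases $\mathbf C^*$ is the largest fixed point. So the iterates from $(\infty,\dots,\infty)$ decrease to $\mathbf C^*$, and they dominate $\mathbf C^{(m)}$. This settles the case $\mathbf C^*=\mathbf 0$.

Otherwise, let $\widehat{\mathbf C}$ maximize $F$ on $\{\mathbf 0\le\mathbf C\le\mathbf C^{(0)}\}$. This set contains $t\mathbf C^*$ for small $t>0$, and $F(t\mathbf C^*)\ge tF(\mathbf C^*)>0$. So $\widehat{\mathbf C}$ has positive entries, and hence $\nabla F(\widehat{\mathbf C})\ge\mathbf 0$, that is, $\Psi(\widehat{\mathbf C})\ge\widehat{\mathbf C}$. The iterates from $\widehat{\mathbf C}$ increase to a positive fixed point, which must be $\mathbf C^*$. They lie below $\mathbf C^{(m)}$, so $\mathbf C^{(m)}\to\mathbf C^*$.

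The resulting policy has $F\ge0$ always. On $\mathcal T$ it does at least as well as Algorithm 1, so it has property 2 of Lemma 2. On $\mathcal E$, (20) gives $\nabla F(c\mathbf 1)>\mathbf 0$. The iterates from $c\mathbf 1$ then increase, so $\mathbf C^*\ge c\mathbf 1$, which gives property 3. Lemma 3 completes the proof. $\blacksquare$

## References

[1] W. Wang, V. K. N. Lau, and M. Peng, "Delay-aware uplink fronthaul allocation in cloud radio access networks," arXiv:1502.07966, 2015. A journal version appeared in *IEEE Trans. Wireless Commun.*, vol. 16, no. 7, 2017. All numbering and comments here concern the arXiv text only.

[2] Y. Zhou and W. Yu, "Optimized backhaul compression for uplink cloud radio access network," *IEEE J. Sel. Areas Commun.*, vol. 32, no. 6, 2014.

[3] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, 2006.

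[4] A. Ataie, B. Kanaanian, and B. H. Khalaj, "Minimizing uplink delay in delay-sensitive 5G CRAN platforms," arXiv:1904.06839, 2019.

[5] W. Yu, G. Ginis, and J. M. Cioffi, "Distributed multiuser power control for digital subscriber lines," *IEEE J. Sel. Areas Commun.*, vol. 20, no. 5, 2002.

[6] M. J. Neely, "Energy optimal control for time-varying wireless networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 7, 2006.

[7] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795, 2009.

[8] S. Meyn, "Stability and asymptotic optimality of generalized MaxWeight policies," *SIAM J. Control Optim.*, vol. 47, no. 6, 2009.

[9] C. Shi, R. A. Berry, and M. L. Honig, "Monotonic convergence of distributed interference pricing in wireless networks," in *Proc. IEEE ISIT*, 2009.

[10] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, 1995.

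[11] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.
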